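\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\sa}{J_{\mathrm{SA}}}
\newcommand{\het}{\varepsilon_{\mathrm{het}}}
\newcommand{\fhet}{f_{\mathrm{het}}}
\newcommand{\fgrad}{f_{\mathrm{grad}}}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\bbB}{\mathbb{B}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\E}{\mathbf{E}}

\title{A Short Convergence Proof for Policy Gradient\\
over FIR Policies in Domain Randomized LQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domain randomization trains one controller on many simulated systems.
Fujinami, Lee, Tsiamis, Matni and Pappas proved that policy gradient over
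finite impulse response controllers finds the global minimizer of an average
of linear quadratic costs, provided that the systems are close to one another.
We give a short, self-contained proof of their theorem. The main step is to
center the gradient factors of the individual systems at the natural gradient
of the average cost. The error caused by heterogeneity then factors exactly
into a difference between systems and a difference between gains, and gradient
domination follows on the whole sublevel set by completing a square. The proof
admits a larger explicit heterogeneity bound and gives a linear rate. The
original theorem follows with its original constants.
\end{abstract}

\section{Introduction}

In domain randomization (DR), the parameters of a simulator are drawn at random
and a single policy is trained to do well on average, usually by policy
gradient (PG) \cite{tobin}. The linear quadratic regulator (LQR) is the basic
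setting in which this procedure can be analyzed. Memory matters even there,
since a controller that uses past states can stabilize collections of systems
that no static gain can. Fujinami et al.\ \cite[Thm.~III.1]{fir} showed that PG
over finite impulse response (FIR) controllers converges globally for the
sample average of the LQR cost, under an explicit bound on the heterogeneity of
the systems.

Their proof takes nineteen lemmas and five smallness conditions. Much of this
work has one cause: each LQR cost is gradient dominated, but an average of
gradient dominated functions need not be. In this paper, we handle the average
with one algebraic identity, after which only two elementary perturbation
bounds are needed.

\subsection{Related Work}

\paragraph{Policy Gradient for LQR}
Fazel et al.\ \cite{fazel} proved gradient domination for a single system by
completing the square in a cost difference formula. The passage from gradient
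domination to a linear rate goes back to Polyak \cite{polyak}, and the argument
that keeps the iterates in a sublevel set can be found in \cite[Thm.~1]{hu}.
We use all three ideas and include their proofs.

\paragraph{Domain Randomization}
Convergence to the exact minimizer of an average of LQR costs was shown for
static gains in \cite{static}. The method was extended to stochastic gradients
in \cite{sgd} and to FIR policies in \cite{fir}, which is the only earlier proof
for FIR policies that we know of. It first proves gradient domination up to a
remainder. It then removes the remainder where the gradient is already small,
using bounds on the individual gradients and a separate quadratic growth
inequality. We borrow two devices from \cite{fir}: spreading the state penalty
over the memory, and using the covariance that accumulates while the memory
fills. Lemmas~\ref{lem:bounds}--\ref{lem:pert} below are direct versions of
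estimates that also appear there.

\paragraph{Gradient Domination on Sublevel Sets}
Two recent works on memoryless policies absorb the remainder into the quadratic
term of the cost difference formula, as we do. Shakeri et al.\ \cite{star} take
the required bound as a hypothesis. Lee and Matni \cite[Lemma~1]{fed}, whose
argument is the closest to ours, prove such a bound for nonsingular noise. They
compare a ratio of covariances with the same ratio for a nominal system. This
requires a mixed second derivative in the model and the gain, an enlargement of
the sublevel set, and separate cases for nearby and distant gains
\cite[Lemmas~5--6]{fed}. Their constants come from compactness and depend on the
number of systems, so they do not give the explicit statement of \cite{fir}.

\paragraph{Natural Gradients}
The natural gradient is a least squares fit of the advantage function, and its
residual satisfies an orthogonality relation under the current state
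distribution \cite{sutton,kakade}. Agarwal et al.\ \cite{agarwal} bound
suboptimality by the size of this residual under a comparison policy. Our
centering step is that orthogonality relation, with the index of the system
playing the role of a state that the policy cannot observe.

\subsection{Contribution}

We revisit the convergence theorem of \cite{fir}, with the following results.
\begin{itemize}
\item We write the remainder as an exact product of two first order
differences, in \eqref{eq:key}. This removes the small gradient region, the
quadratic growth lemma, the comparison of gradients and covariances across
systems, and the Riccati perturbation theory \cite{naive} used in \cite{fir}.
It also avoids the mixed derivative and the case analysis of \cite{fed}.
\item We bound the closed-loop quantities by one explicit constant, and impose
one smallness condition. No outside result on LQR or on gradient descent is
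invoked.
\item We obtain a stronger theorem. The heterogeneity threshold is larger, and
the number of iterations grows as $\log(1/\epsilon)$ instead of $1/\epsilon$.
\end{itemize}

\section{Problem Formulation}

The setting is that of \cite{fir}. Parameters $\theta_1,\dots,\theta_M$ are
drawn from a distribution with compact support $\mathcal S$. With
$A^i=A(\theta_i)$ and $B^i=B(\theta_i)$, system $i$ evolves as
\[
 x_{t+1}=A^ix_t+B^iu_t+w_t,\qquad w_t\sim\mathcal N(0,I)\ \text{i.i.d.},
\]
where $x_t=0$ for $t\le0$. An FIR policy of order $H$ is $u_t=K\xi_t$, where
$\xi_t=[x_t^\top\ \cdots\ x_{t-H+1}^\top]^\top$. For weights $Q\succeq I$ and
$R=I$, the cost on system $i$ and the \emph{sample average (SA) objective} are
\[
 J^i(K)=\lim_{T\to\infty}\frac1T\,\E\sum_{t=0}^{T}
 \big(x_t^\top Qx_t+u_t^\top u_t\big),
 \qquad \sa(K)=\frac1M\sum_{i=1}^MJ^i(K).
\]
PG with stepsize $\alpha$ is the iteration
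\begin{equation}\label{eq:pg}
 K^{(n+1)}=K^{(n)}-\alpha\nabla\sa(K^{(n)}).
\end{equation}

The stacked state obeys $\xi_{t+1}=F_K^i\xi_t+[w_t^\top\ 0\ \cdots\ 0]^\top$,
where
\[
 F_K^i=\bbA^i+\bbB^iK,\qquad
 \bbA^i=\begin{bmatrix}A^i&0&\cdots&0\\ I&0&\cdots&0\\
 &\ddots&&\vdots\\ 0&\cdots&I&0\end{bmatrix},\qquad
 \bbB^i=\begin{bmatrix}B^i\\0\\ \vdots\\0\end{bmatrix}.
\]
The noise has covariance $\bbW=\diag(I,0,\dots,0)$. We say that $K$
\emph{stabilizes} system $i$ if $F_K^i$ has spectral radius less than one. Let
$\calK$ be the open set of gains that stabilize all $M$ systems, and let
$\calK_\zeta=\{K\in\calK:\sa(K)\le\zeta\}$. We write $\|\cdot\|$ for the
Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.

Following \cite{fir}, we spread the state penalty over the memory and set
\begin{equation}\label{eq:S}
 S_K=\tfrac1H\diag(Q,\dots,Q)+K^\top K,\qquad\text{so that}\qquad
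 HS_K\succeq I+K^\top K.
\end{equation}
If $K$ stabilizes system $i$, its stationary covariance, value matrix and
gradient factor are defined by
\[
 \Sigma_K^i=F_K^i\Sigma_K^iF_K^{i\top}+\bbW,\qquad
 P_K^i=F_K^{i\top}P_K^iF_K^i+S_K,\qquad
 E_K^i=K+\bbB^{i\top}P_K^iF_K^i.
\]
We drop the indices $i$ and $K$ when they are fixed, and a prime marks a
quantity evaluated at a second gain $K'$. By stationarity, the diagonal blocks
of $\Sigma$ are equal. Hence
\[
 J(K)=\tr(S\Sigma)=\tr(P\bbW),\qquad J(K)\ge\tr Q\ge1.
\]

Suppose that $K'=K+\Delta$ is also stabilizing. Substituting
$\bbW=\Sigma'-F'\Sigma'F'^\top$ into $J(K)=\tr(P\bbW)$ and expanding
$F'=F+\bbB\Delta$ gives the cost difference formula of \cite{fazel}:
\begin{equation}\label{eq:diff}
\begin{aligned}
 J(K')-J(K)&=\tr\big((S'+F'^\top PF'-P)\Sigma'\big)\\
 &=2\tr(\Delta^\top E\Sigma')
 +\tr\big(\Delta^\top(I+\bbB^\top P\bbB)\Delta\Sigma'\big).
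\end{aligned}
\end{equation}
On the stabilizing set, $\Sigma$ is a rational function of $K$ without poles.
Thus $J$ is smooth there, and \eqref{eq:diff} shows that
$\nabla J^i(K)=2E_K^i\Sigma_K^i$.

\section{Global Convergence of Policy Gradient}

We measure the heterogeneity and the size of the systems by
\[
 \het=\max_{i,j}\big\|[A^i-A^j\ \ B^i-B^j]\big\|,\qquad
 \tau_B=\max\Big\{1,\sup_{\theta\in\mathcal S}\|B(\theta)\|\Big\}.
\]
Fix a cost level $\zeta\ge1$. All of our bounds are expressed through
\[
 \kappa=2H^2(2\zeta)^H\ge4.
\]

\begin{assumption}[Heterogeneity]\label{as:het}
The samples satisfy $\het\le1/(32\tau_B^2\kappa^9)$.
\end{assumption}

\begin{assumption}[Initialization]\label{as:init}
The initial gain satisfies $K^{(0)}\in\calK$ and
$\zeta_0:=\sa(K^{(0)})\le\zeta$.
\end{assumption}

As in \cite{fir}, the smoothness constant $L>0$ is a bound on
$\|\nabla^2\sa\|$ over $\calK_{\zeta_0}$, and $K^\star$ minimizes $\sa$ over
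$\calK$. Lemma~\ref{lem:descent} shows that both exist.

\begin{theorem}[Linear Convergence over FIR Policies]\label{thm:main}
Under Assumptions~\ref{as:het} and~\ref{as:init}, the iterates of
\eqref{eq:pg} with $\alpha=1/L$ remain in $\calK_{\zeta_0}$, and for all
$N\ge0$,
\[
 \sa(K^{(N)})-\sa(K^\star)\le\zeta_0\exp\Big(-\frac{N}{L\kappa^3}\Big).
\]
\end{theorem}

The theorem of \cite{fir} corresponds to one choice of $\zeta$. To state it,
let $\bar J_\star\ge1$ be the supremum over $\theta\in\mathcal S$ of the cost
of the optimal stabilizing FIR gain for system $\theta$, and put
\[
 \bar c=\Big(\sum_{h=0}^{H-1}(32H\bar J_\star)^{h/2}\Big)^{-2},\qquad
 \beta=\frac{32H\bar J_\star}{\bar c}.
\]
The constants $\fgrad$ and $\fhet$ defined in \cite{fir}
satisfy\footnote{In \cite[Table~I]{fir}, $C_E=13\tau_BH^{1/2}\beta^5$ and
$C_\gamma=4\tau_BH\beta^{7/2}$. There $\fgrad=8C_\gamma/\bar c$, and $\fhet$ is
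the largest of five numbers, the fourth of which equals $8\beta^2C_EC_\gamma$.}
\begin{equation}\label{eq:old}
 \fgrad=32\tau_BH\beta^{7/2}/\bar c,\qquad
 \fhet\ge416\,\tau_B^2H^{3/2}\beta^{21/2}.
\end{equation}

\begin{corollary}[Theorem III.1 of \cite{fir}]\label{cor:old}
Let $\het\le1/\fhet$, and let $K^{(0)}\in\calK$ satisfy
$\zeta_0\le8\min_{K\in\calK}\sa(K)$. For $\epsilon>0$, the iterates of
\eqref{eq:pg} with $\alpha=1/L$ satisfy $\sa(K^{(N)})-\sa(K^\star)\le\epsilon$
whenever
\[
 N\ge2L\zeta_0\max\{1/(\bar c\epsilon),\ \fgrad^2\}.
\]
\end{corollary}

The proof has three parts. Section~\ref{s:bounds} bounds the closed loop on
$\calK_\zeta$ and shows that PG decreases the cost. Section~\ref{s:dom} proves
gradient domination. Section~\ref{s:proof} deduces the theorem and the
corollary. Assumption~\ref{as:het} is in force in all of the lemmas, whereas
Assumption~\ref{as:init} enters only in Lemma~\ref{lem:descent}.

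\subsection{Sublevel Sets of the Sample Average Objective}\label{s:bounds}

Although $\bbW$ is singular for $H\ge2$, every entry of the memory has received
fresh noise after $H$ steps. This is enough for the cost to control the closed
loop.

\begin{lemma}[Closed-Loop Bounds]\label{lem:bounds}
If $K$ stabilizes a system and $J(K)\le2\zeta$, then
\[
 \kappa^{-1}I\preceq\Sigma\preceq\kappa I,\qquad H\|P\|\le\kappa,\qquad
 1+\|K\|^2\le\kappa,\qquad \sum_{t\ge0}\|F^t\|^2\le\kappa.
\]
In particular, $\|F\|\le\sqrt\kappa$.
\end{lemma}

\begin{proof}
The covariance of $\xi_t$ is
$\Gamma_t=\sum_{s=0}^{t-1}F^s\bbW(F^s)^\top\preceq\Sigma$. Since $Q\succeq I$,
it follows that $\E\|x_t\|^2\le J(K)\le2\zeta$.

We first bound $\Gamma_H$ from below. Fix
$v=[v_H^\top\ \cdots\ v_1^\top]^\top$ and let $y_h=\sum_{k=1}^hv_k^\top x_k$,
so that $y_0=0$ and $y_H=v^\top\xi_H$. For $1\le h\le H$, put
$m_h=Ax_{h-1}+Bu_{h-1}$ and $z_h=y_{h-1}+v_h^\top m_h$. Then
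$x_h=m_h+w_{h-1}$ and $y_h=z_h+v_h^\top w_{h-1}$. Because $w_{h-1}$ is
independent of $(m_h,z_h)$,
\[
 \E\|m_h\|^2\le2\zeta-1,\qquad \E y_h^2=\E z_h^2+\|v_h\|^2.
\]
The triangle and Cauchy--Schwarz inequalities now give
\[
 \E y_{h-1}^2\le\Big(\sqrt{\E z_h^2}+\sqrt{2\zeta-1}\,\|v_h\|\Big)^2
 \le2\zeta\,\E y_h^2.
\]
Hence $\|v_h\|^2\le\E y_h^2\le(2\zeta)^{H-h}\,v^\top\Gamma_Hv$. Summing over
$h$ and using $2\zeta\ge2$, we obtain $I\preceq2(2\zeta)^{H-1}\Gamma_H$.
Therefore $\Sigma\succeq\kappa^{-1}I$.

Since $(F^s)^\top PF^s\preceq P$ for every $s$, the same bound yields
\[
 \tr P\le2(2\zeta)^{H-1}\tr(P\Gamma_H)
 \le2(2\zeta)^{H-1}H\tr(P\bbW)\le\kappa/H.
\]
The remaining claims follow from \eqref{eq:S}, which gives
$HP\succeq\sum_{t\ge0}(F^t)^\top(I+K^\top K)F^t$ and
$\tr\Sigma\le H\tr(S\Sigma)\le2H\zeta\le\kappa$.
\end{proof}

Next, the value matrix of one system serves as a Lyapunov function for all of
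them. Let $\eta=3\kappa^2\het$, and note that $\eta\le1/2$.

\begin{lemma}[Change of System]\label{lem:change}
If $K$ stabilizes system $i$ and $J^i(K)\le2\zeta$, then $K\in\calK$, and for
every $j$,
\[
 \|F^j-F^i\|\le\sqrt\kappa\,\het,\qquad (1-\eta)P^j\preceq P^i,\qquad
 J^j(K)\le2J^i(K).
\]
\end{lemma}

\begin{proof}
We have $F^j-F^i=[\bbA^j-\bbA^i\ \ \bbB^j-\bbB^i]\,[I\ \ K^\top]^\top$, so the
first claim follows from $1+\|K\|^2\le\kappa$. By Lemma~\ref{lem:bounds} and
\eqref{eq:S},
\[
 F^{j\top}P^iF^j-F^{i\top}P^iF^i
 \preceq(2\het+\het^2)\,\kappa\|P^i\|\,I
 \preceq\frac{\eta}{H}I\preceq\eta S.
\]
Thus $P^i\succeq(1-\eta)S+F^{j\top}P^iF^j$. Iterating this inequality gives
$P^i\succeq(1-\eta)\sum_{t=0}^{T}((F^j)^t)^\top S(F^j)^t$ for every $T$. As
$S\succ0$, it follows that $(F^j)^t\to0$, so $K$ stabilizes system $j$. Letting
$T\to\infty$ gives the second claim, and taking the trace against $\bbW$ gives
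the third.
\end{proof}

If $K\in\calK_\zeta$, some system has cost at most $\zeta$, so every system has
cost at most $2\zeta$. Consequently, \emph{Lemmas~\ref{lem:bounds}
and~\ref{lem:change} apply to every system at every $K\in\calK_\zeta$.}

\begin{lemma}[Compactness and Descent]\label{lem:descent}
Under Assumption~\ref{as:init}, the set $\calK_{\zeta_0}$ is compact, so
$K^\star$ and $L$ exist. If $K\in\calK_{\zeta_0}$ and $g=\nabla\sa(K)$, then
$K-g/L\in\calK_{\zeta_0}$ and
\[
 \sa(K-g/L)\le\sa(K)-\frac1{2L}\|g\|_F^2.
\]
\end{lemma}

\begin{proof}
The set is bounded by Lemma~\ref{lem:bounds}. The inequalities
$\sum_{t=0}^T\|(F_K^i)^t\|^2\le\kappa$ pass to its limit points, which therefore
lie in $\calK$. Since $\sa$ is continuous on $\calK$, the set is closed.

Assume $g\ne0$ and let $\phi(s)=\sa(K-sg)$. Let $\bar s$ be the largest
$s\in[0,1/L]$ for which the segment from $K$ to $K-sg$ lies in
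$\calK_{\zeta_0}$. On $[0,\bar s]$, the Hessian bound gives
$\phi'(s)\le-(1-Ls)\|g\|_F^2$. If $\bar s<1/L$, then $\phi'(\bar s)<0$, and
since $\calK$ is open the segment could be extended. Hence $\bar s=1/L$, and
integrating the bound on $\phi'$ finishes the proof.
\end{proof}

\subsection{Gradient Domination by Centering}\label{s:dom}

We need to know how $E$ varies with the system and how $\Sigma$ varies with the
gain.

\begin{lemma}[Two Perturbation Bounds]\label{lem:pert}
Let $K$ and $K'=K+\Delta$ belong to $\calK_\zeta$. For all $i$ and $j$,
\[
 \|E_K^i-E_K^j\|\le4\tau_B\kappa^{7/2}\het,\qquad
 \|\Sigma_{K'}^i-\Sigma_K^i\|_F\le2\tau_B\kappa^{5/2}\|\Delta\|_F.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:change} gives $P^j-P^i\preceq\eta P^j\preceq\eta\kappa I$.
Exchanging $i$ and $j$, we get $\|P^i-P^j\|\le3\kappa^3\het$. The three terms
of
\[
 E^i-E^j=(\bbB^i-\bbB^j)^\top P^iF^i+\bbB^{j\top}(P^i-P^j)F^i
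 +\bbB^{j\top}P^j(F^i-F^j)
\]
therefore have norms at most $\kappa^{3/2}\het$, $3\tau_B\kappa^{7/2}\het$ and
$\tau_B\kappa^{3/2}\het$. As $\kappa\ge4$, the first bound follows.

For the second, subtract the two covariance equations to get
\[
 \Sigma'-\Sigma=F(\Sigma'-\Sigma)F^\top+Y,\qquad
 Y=\bbB\Delta\Sigma'F'^\top+F\Sigma'(\bbB\Delta)^\top.
\]
Thus $\Sigma'-\Sigma=\sum_{t\ge0}F^tY(F^t)^\top$. By Lemma~\ref{lem:bounds},
this sum has Frobenius norm at most $\kappa\|Y\|_F$, and
$\|Y\|_F\le2\tau_B\kappa^{3/2}\|\Delta\|_F$.
\end{proof}

We now come to the main step. The gradient pairs $E_K^i$ with $\Sigma_K^i$,
while the cost difference \eqref{eq:diff} pairs it with $\Sigma_{K'}^i$. Once
the $E_K^i$ are centered at their covariance weighted mean, the error in passing
from one pairing to the other is the product of the two differences just
bounded.

\begin{lemma}[Gradient Domination]\label{lem:dom}
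For all $K,K'\in\calK_\zeta$,
\[
 \sa(K)-\sa(K')\le\frac{\kappa^3}{2}\|\nabla\sa(K)\|_F^2.
\]
\end{lemma}

\begin{proof}
Let $\Delta=K'-K$, and let $\bar\Sigma$ and $\bar\Sigma'$ be the averages over
$i$ of $\Sigma_K^i$ and $\Sigma_{K'}^i$. Both lie between $\kappa^{-1}I$ and
$\kappa I$. Define the natural gradient
\[
 G=\tfrac12\nabla\sa(K)\,\bar\Sigma^{-1}
 =\frac1M\sum_{j}E_K^j\Sigma_K^j\bar\Sigma^{-1}.
\]
By construction, $\sum_i(E_K^i-G)\Sigma_K^i=0$. Therefore
\begin{equation}\label{eq:key}
 \frac1M\sum_iE_K^i\Sigma_{K'}^i=G\bar\Sigma'+Z,\qquad
 Z=\frac1M\sum_i(E_K^i-G)(\Sigma_{K'}^i-\Sigma_K^i).
\end{equation}
Since $E_K^i-G=\frac1M\sum_j(E_K^i-E_K^j)\Sigma_K^j\bar\Sigma^{-1}$ and
$\|\Sigma_K^j\bar\Sigma^{-1}\|\le\kappa^2$, Lemma~\ref{lem:pert} and
Assumption~\ref{as:het} give
\[
 \|Z\|_F\le4\tau_B\kappa^{11/2}\het\cdot2\tau_B\kappa^{5/2}\|\Delta\|_F
 \le\frac{\|\Delta\|_F}{4\kappa}.
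\]
Hence $2|\tr(\Delta^\top Z)|\le\frac12\tr(\Delta^\top\Delta\bar\Sigma')$. Now
average \eqref{eq:diff} over $i$, discard the nonnegative terms containing
$\bbB^\top P\bbB$, and insert \eqref{eq:key}:
\begin{equation}\label{eq:square}
\begin{aligned}
 \sa(K')-\sa(K)
 &\ge2\tr(\Delta^\top G\bar\Sigma')+\tfrac12\tr(\Delta^\top\Delta\bar\Sigma')\\
 &=\tfrac12\big\|(\Delta+2G)(\bar\Sigma')^{1/2}\big\|_F^2
 -2\big\|G(\bar\Sigma')^{1/2}\big\|_F^2.
\end{aligned}
\end{equation}
The right side is at least $-2\kappa\|G\|_F^2$, and
$\|G\|_F\le\frac\kappa2\|\nabla\sa(K)\|_F$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:old}}
\label{s:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:descent}, the iterates and $K^\star$ lie in
$\calK_{\zeta_0}\subseteq\calK_\zeta$. Let
$\delta_n=\sa(K^{(n)})-\sa(K^\star)\ge0$. Lemma~\ref{lem:descent}, followed by
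Lemma~\ref{lem:dom} with $K'=K^\star$, gives
\[
 \delta_{n+1}\le\delta_n-\frac1{2L}\|\nabla\sa(K^{(n)})\|_F^2
 \le\Big(1-\frac1{L\kappa^3}\Big)\delta_n\le e^{-1/(L\kappa^3)}\delta_n.
\]
Since $\delta_0\le\zeta_0$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:old}]
Take $\zeta=16\bar J_\star$. Keeping only the last term of the sum that defines
$\bar c$ shows that $\beta\ge(32H\bar J_\star)^H\ge32$. As $H^2\le H^H$, we get
$\kappa=2H^2(32\bar J_\star)^H\le2\beta$. By \eqref{eq:old},
\[
 32\tau_B^2\kappa^9\le2^{14}\tau_B^2\beta^9\le104\,\tau_B^2\beta^{21/2}
 \le\fhet/4,\qquad \kappa^3\le8\beta^3\le\fgrad.
\]
Thus Assumption~\ref{as:het} holds.\footnote{The appendix of \cite{fir} bounds
$\|A^i-A^j\|$ and $\|B^i-B^j\|$ separately. That convention gives
$\het\le\sqrt2/\fhet$, which the spare factor of $4$ also covers.}
Apply Lemma~\ref{lem:change} to the optimal gain of system $1$, whose cost is
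at most $\bar J_\star$. This gain lies in $\calK$ and has SA cost at most
$2\bar J_\star$. Hence $\zeta_0\le16\bar J_\star$, which is
Assumption~\ref{as:init}.

Finally, let $s=N/(L\kappa^3)$. The larger of two numbers is at least their
geometric mean, and $\bar c\le1\le\zeta_0$, so
\[
 s\ge\frac{2\zeta_0\fgrad}{\kappa^3\sqrt{\bar c\epsilon}}
 \ge\sqrt{\zeta_0/\epsilon}.
\]
By Theorem~\ref{thm:main}, the optimality gap is at most
$\zeta_0e^{-s}\le\zeta_0/s^2\le\epsilon$.
\end{proof}

\section{Discussion}

We note one consequence and one limitation of the argument.
\begin{itemize}
\item \textbf{Quadratic growth:} At $K=K^\star$ we have $G=0$, so
\eqref{eq:square} gives
$\sa(K')-\sa(K^\star)\ge\|K'-K^\star\|_F^2/(2\kappa)$ for all
$K'\in\calK_\zeta$. The minimizer is therefore unique, and the gains themselves
converge linearly. In \cite{static,fir}, an inequality of this kind has to be
proved before gradient domination.
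\item \textbf{Dependence on the memory:} For fixed $\bar J_\star$ and $\tau_B$,
the threshold of \cite{fir} decays like $H^{-\Theta(H)}$, while ours decays like
$e^{-\Theta(H)}$. The exponential enters only through the lower bound on
$\Gamma_H$ in Lemma~\ref{lem:bounds}. We have not optimized the powers of
$\kappa$, and we do not know whether a threshold independent of $H$ suffices.
\end{itemize}

\section{Conclusion}

We gave a short proof that PG over FIR policies converges globally for the
sample average LQR objective under small heterogeneity. Centering at the natural
gradient makes the effect of heterogeneity quadratic in the change of gain, so
the completion of squares used for one system also works for the average. This
recovers the theorem of \cite{fir} under a weaker hypothesis and with a linear
rate.

\begin{thebibliography}{99}

\bibitem{tobin}
J.~Tobin, R.~Fong, A.~Ray, J.~Schneider, W.~Zaremba, and P.~Abbeel, ``Domain
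randomization for transferring deep neural networks from simulation to the real
world,'' in \emph{Proc. IEEE/RSJ IROS}, 2017, pp.~23--30.

\bibitem{fir}
T.~Fujinami, B.~D. Lee, A.~Tsiamis, N.~Matni, and G.~J. Pappas, ``Policy
gradient over history-dependent policy classes for LQR with domain
randomization,'' arXiv:2609.16300, 2026.

\bibitem{fazel}
M.~Fazel, R.~Ge, S.~Kakade, and M.~Mesbahi, ``Global convergence of policy
gradient methods for the linear quadratic regulator,'' in \emph{Proc. ICML},
2018, pp.~1467--1476.

\bibitem{polyak}
B.~T. Polyak, ``Gradient methods for the minimisation of functionals,''
\emph{USSR Computational Mathematics and Mathematical Physics}, vol.~3, no.~4,
pp.~864--878, 1963.

\bibitem{hu}
B.~Hu, K.~Zhang, N.~Li, M.~Mesbahi, M.~Fazel, and T.~Ba\c{s}ar, ``Toward a
theoretical foundation of policy optimization for learning control policies,''
\emph{Annual Review of Control, Robotics, and Autonomous Systems}, vol.~6,
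pp.~123--158, 2023.

\bibitem{static}
T.~Fujinami, B.~D. Lee, N.~Matni, and G.~J. Pappas, ``Policy gradient for LQR
with domain randomization,'' in \emph{Proc. IEEE CDC}, 2025, pp.~4174--4181.

\bibitem{sgd}
A.~Nguyen-Le and N.~Matni, ``On globally optimal stochastic policy gradient
methods for domain randomized LQR synthesis,'' arXiv:2603.14197, 2026.

\bibitem{star}
S.~Shakeri, P.~Baranyi, and M.~Mesbahi, ``Hidden star-convexity in policy
optimization for gain-scheduled LQR: Extended version,'' arXiv:2608.02493, 2026.

\bibitem{fed}
J.~Lee and N.~Matni, ``Globally convergent federated LQR for heterogeneous
dynamics,'' arXiv:2612.31165, 2026.

\bibitem{sutton}
R.~S. Sutton, D.~McAllester, S.~Singh, and Y.~Mansour, ``Policy gradient
methods for reinforcement learning with function approximation,'' in
\emph{Advances in Neural Information Processing Systems}, vol.~12, 1999.

\bibitem{kakade}
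S.~Kakade, ``A natural policy gradient,'' in \emph{Advances in Neural
Information Processing Systems}, vol.~14, 2001.

\bibitem{agarwal}
A.~Agarwal, S.~M. Kakade, J.~D. Lee, and G.~Mahajan, ``On the theory of policy
gradient methods: Optimality, approximation, and distribution shift,''
\emph{Journal of Machine Learning Research}, vol.~22, no.~98, pp.~1--76, 2021.

\bibitem{naive}
M.~Simchowitz and D.~Foster, ``Naive exploration is optimal for online LQR,''
in \emph{Proc. ICML}, 2020.

\end{thebibliography}

\end{document}
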